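# Optimal Sequential Pricing for MHR and λ-Regular Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers one item to $n$ bidders with i.i.d. valuations, one bidder at a time, and may change her price between offers. We determine how much revenue she loses against the optimal auction, in the worst case over $\lambda$-regular distributions. For every $\lambda\in(0,1)$ we give the exact limit of the approximation ratio as $n\to\infty$. It solves an explicit generalization of the Hill–Kertz equation, and it moves continuously from $1$ to the Hill–Kertz constant $1.34$.

The answer has a phase transition at a value $\lambda^\circ\in[1/2,1)$, numerically about $0.54$. Up to $\lambda^\circ$, the Pareto distribution is an asymptotic worst case and the ratio is $\Gamma(2-\lambda)/(1-\lambda)^{1-\lambda}$. Beyond $\lambda^\circ$ there are strictly worse distributions, and we construct the worst ones. The same analysis gives the asymptotic number of bidders that sequential pricing needs to earn any given fraction of the auction's revenue.

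For Monotone Hazard Rate (MHR) distributions ($\lambda=0$) we show that the exponential distribution is exactly the worst case for every $n\ge30$. The ratio is therefore $1+(\gamma+o(1))/\ln n$, where $\gamma$ is the Euler–Mascheroni constant.

## 1 Introduction

Consider a seller with a single item and $n$ potential buyers, whose private valuations are independent draws from a known distribution $F$. If $F$ is regular, her revenue is maximized by a second-price auction with a reserve [19]. Running it requires gathering all buyers before anything is sold. Posting a price does not, and one would like to know what this convenience costs.

Giannakopoulos, Poças and Zhu [11] showed that the cost depends on how regular $F$ is. They used the hierarchy of $\lambda$-regular distributions, which runs from MHR ($\lambda=0$) to regular ($\lambda=1$). For a seller who posts one fixed price, they computed the asymptotic worst-case ratio at every level of the hierarchy. It grows from $1$ to $e/(e-1)\approx1.58$, and the bad instances are rescaled Pareto distributions.

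A seller who posts prices can usually also mark them down while the item remains unsold. We ask what becomes of the curve of [11] when she does. *Which $\lambda$-regular distribution is worst for sequential pricing, and how bad is it?*

The obvious candidate is the Pareto distribution $1-x^{-1/\lambda}$, which has the heaviest tail in the class. Its asymptotic ratio is known [3, 15] to be

$$P(\lambda)\equiv\frac{\Gamma(2-\lambda)}{(1-\lambda)^{1-\lambda}}.$$

This cannot be the whole answer. The classes grow with $\lambda$, while $P(\lambda)$ returns to $1$ as $\lambda\to1$. We show that the candidate is correct on an initial interval of the hierarchy and wrong after it, and we find what replaces it.

### 1.1 Related Work

The $\lambda$-regular hierarchy is studied by Schweizer and Szech [21] and, under the name of strong regularity, by Cole and Roughgarden [7]. Our starting point is the analysis of a fixed price in [11]. For MHR distributions, Jin, Li and Qi [14] later showed that the worst ratio of a fixed price over all $n$ is about $1.27$. Braun, Buttkus and Kesselheim [4] showed that it tends to $1$ at rate $\Theta(\ln\ln\ln n/\ln n)$. They also proved that sequential prices lose a $\Theta(1/\ln n)$ fraction of the optimal *welfare* for MHR distributions, using the exponential distribution for the lower bound. Those bounds match up to constant factors.

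Sequential pricing is closely tied to the i.i.d. prophet inequality. Hill and Kertz [12] and Kertz [16] gave instances whose ratio tends to $1.34$. Correa et al. [8] proved the matching upper bound, and the reduction of [9] carries tightness over to revenue. This settles $\lambda=1$. Duality-based derivations of the constant appear in [13, 20]. Brustle et al. [5] showed that, for unrestricted distributions, a sequential seller needs $\Theta(\ln\ln(1/\varepsilon))$ times as many bidders to come within a factor $1-\varepsilon$ of the prophet.

A second line of work fixes a distribution in an extreme-value domain of attraction and then lets $n$ grow. It begins with Kennedy and Kertz [15] and includes Blumrosen and Holenstein [3], Livanos and Mehta [17], and Correa et al. [10]. The constant $P(\lambda)$ comes from this line. Its limits are not uniform in the distribution, so for our problem they give only lower bounds. To our knowledge, the worst-case ratio of sequential pricing was not known for any $\lambda\in(0,1)$.

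### 1.2 Our Results

For MHR distributions (Section 4) we determine the approximation ratio exactly for every $n\ge30$. It is attained by the exponential distribution (Theorem 4.2).

Our main result (Theorem 5.7) concerns $\lambda\in(0,1)$. We define an explicit increasing function $K_\lambda(\rho)$ and prove that, as $n\to\infty$, about $K_\lambda(\rho)\,n$ sequential bidders are necessary and sufficient to guarantee a fraction $\rho$ of the optimal revenue from $n$ bidders. This has three consequences.

- The asymptotic approximation ratio is $1/\rho$, where $K_\lambda(\rho)=1$. As $\lambda\to1$ this equation becomes that of Hill and Kertz.
- The ratio equals $P(\lambda)$ if and only if $\lambda\le\lambda^\circ$. In this range a simple rule attains it: when $m$ bidders remain, post the price that is accepted with probability $1-(1-1/m)^{1-\lambda}$. We also obtain an asymptotically tight prophet inequality in this range (Corollary 5.8).
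- For each fixed $\lambda\in(0,1)$ we have $K_\lambda(1-\varepsilon)=\ln\ln(1/\varepsilon)+O(1)$. So the doubly logarithmic growth found in [5] appears as soon as one leaves the MHR class.

Finally, in the spirit of [11], we give a markdown schedule that needs only $n$, $\lambda$ and the expected second-highest valuation (Theorem 5.9). We do not claim that it is optimal among such schedules. Table 1 compares the guarantees.

| $\lambda$ | $0.1$ | $0.25$ | $0.5$ | $0.75$ | $\to1$ |
|---|---|---|---|---|---|
| One fixed price, tight [11] | 1.12 | 1.26 | 1.39 | 1.47 | 1.58 |
| Markdowns of Theorem 5.9, upper bound | 1.06 | 1.15 | 1.30 | 1.45 | 1.58 |
| **Sequential pricing, tight (Theorem 5.7)** | **1.06** | **1.14** | **1.25** | **1.31** | **1.34** |
| Sequential pricing on Pareto, $P(\lambda)$ | 1.06 | 1.14 | 1.25 | 1.28 | 1.00 |

*Table 1. Asymptotic approximation ratios, evaluated numerically. No proof uses these values or the estimate $\lambda^\circ\approx0.54$.*

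#### 1.2.1 Techniques

As in [8], we specify prices by their acceptance probabilities. As in the classical treatment of MHR distributions [2], we view a $\lambda$-regular valuation as a concave transform of a Pareto or exponential one. A pricing rule is then good for the whole class if its payment dominates a suitably thinned auction payment in the increasing concave order.

The new step is to find the dominating rule that uses the fewest bidders. In the right coordinate, a power of the probability that the item is still unsold, this rule is given by the least concave majorant of an explicit curve. The operation resembles Myerson's ironing [19]. The slope of the same majorant defines the worst distribution, so one construction yields both bounds. The phase transition occurs when the majorant stops being a straight line.

## 2 Model and Notation

Valuations are i.i.d. from a continuous distribution $F$ with a density, supported on an interval in $[0,\infty)$. We write $X_{k:n}$ for the $k$-th lowest of $n$ draws. The price accepted with probability $q\in(0,1]$ is $v(q)=F^{-1}(1-q)$.

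A sequential pricing offers $p_i$ to the $i$-th bidder and sells to the first bidder who accepts. Its optimal revenue from $N$ bidders is

$$\mathrm{Seq}(F,N)\equiv\sup_{p_1,\dots,p_N}\ \sum_{i=1}^N p_i\,(1-F(p_i))\prod_{j<i}F(p_j).$$

We write $\mathrm{Myerson}(F,n)$ for the revenue of the optimal auction with $n$ bidders.

Throughout, $H_n$ is the $n$-th harmonic number, $x^+=\max\{x,0\}$, and $\Gamma(\alpha,z)=\int_z^\infty x^{\alpha-1}e^{-x}dx$. We let $Z$ be a Gamma random variable of shape $2$, with density $ze^{-z}$ and cdf

$$G(z)\equiv1-(1+z)e^{-z}.$$

### 2.1 λ-Regular Distributions

For $\lambda\in(0,1]$, the distribution $F$ is *$\lambda$-regular* if $(1-F)^{-\lambda}$ is convex on its support. It is $0$-regular, or *MHR*, if $-\ln(1-F)$ is convex there [21]. These classes, denoted $\mathcal D_\lambda$, increase with $\lambda$, and $\mathcal D_1$ is the class of regular distributions. We study

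$$\mathrm{APX}(n,\lambda)\equiv\sup_{F\in\mathcal D_\lambda}\frac{\mathrm{Myerson}(F,n)}{\mathrm{Seq}(F,n)}.$$

Let $\mathcal U$ be the set of continuous, concave, nondecreasing functions from $[0,\infty)$ to $[0,\infty)$. Inverting the convex functions above shows that for $F\in\mathcal D_\lambda$ the function

$$u_F(t)\equiv\begin{cases}v\big((1+t)^{-1/\lambda}\big),&\lambda>0,\\ v(e^{-t}),&\lambda=0\end{cases}$$

belongs to $\mathcal U$. Every $u\in\mathcal U$ satisfies $u(ct)\ge c\,u(t)$ for $c\in[0,1]$. It also has a representation

$$u(t)=u(0)+u'(\infty)\,t+\int_0^\infty\min\{t,\tau\}\,d\mu(\tau)\tag{1}$$

with a nonnegative measure $\mu$.

## 3 Preliminaries

We need two upper bounds on the optimal revenue, both expressed through $u_F$.

**Lemma 3.1.** *If $F\in\mathcal D_\lambda$ with $\lambda\in(0,1)$, then $\mathrm{Myerson}(F,n)\le\mathbb E\,[u_F(n^\lambda Z^{-\lambda})]$.*

*Proof.* By the theorem of Bulow and Klemperer [6], $\mathrm{Myerson}(F,n)\le\mathbb E[X_{n:n+1}]$. The variable $1-F(X_{n:n+1})$ is distributed as $Z/(Z+Z')$, where $Z'$ is an independent Gamma variable of shape $n$. Hence

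$$\mathbb E[X_{n:n+1}]=\mathbb E\,\big[u_F\big((1+Z'/Z)^\lambda-1\big)\big]\le\mathbb E\,\big[u_F\big((Z'/Z)^\lambda\big)\big].$$

The last integrand is concave in $Z'$, which has mean $n$. Jensen's inequality finishes the proof. ∎

Let $\mathcal E$ be the standard exponential distribution, with order statistics $Y_{k:n}$, and put $\theta=1-1/e$. Its virtual valuation is $y-1$, so

$$M_n\equiv\mathrm{Myerson}(\mathcal E,n)=\mathbb E\,[(Y_{n:n}-1)^+]=\sum_{k=1}^n\frac{1-\theta^k}{k}.$$

**Lemma 3.2.** *If $F$ is MHR and $n\ge2$, there is a random variable $A\ge0$ such that $\mathrm{Myerson}(F,n)\le\mathbb E[u_F(A)]$, $\mathbb E[A]\le M_n$, and*

$$\mathbb E\,[\min\{A,\tau\}]\le M_n-\mathbb E\,[(Y_{n-1:n}-\tau)^+]\qquad\text{for all }\tau\ge1.$$

*Proof.* Write the valuations as $u_F(Y_i)$ with $Y_i\sim\mathcal E$. The monopoly price of an MHR distribution is accepted with probability at least $1/e$ [1]. So the optimal auction is a second-price auction with reserve $u_F(r)$ for some $r\in[0,1]$.

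Let $A=\max\{Y_{n-1:n},r\}$ if $Y_{n:n}\ge r$, and $A=0$ otherwise. The auction's payment is at most $u_F(A)$. Since $\mathbb E[A]$ is the revenue of a truthful auction for $\mathcal E$, it is at most $M_n$. Finally, $(A-\tau)^+=(Y_{n-1:n}-\tau)^+$ whenever $\tau\ge r$. ∎

## 4 Bounds for MHR Distributions

By backward induction, $V_m\equiv\mathrm{Seq}(\mathcal E,m)$ satisfies

$$V_0=0,\qquad V_m=V_{m-1}+\max_p\,(p-V_{m-1})e^{-p}=V_{m-1}+e^{-1-V_{m-1}}.$$

The optimal price with $m$ bidders left is $1+V_{m-1}$. Define

$$\rho_n=V_n/M_n,\qquad\Delta_n=H_n-1-V_n,\qquad\xi_n=M_n-(H_n-1)=\sum_{k>n}\theta^k/k,$$

and let $b(x)=x-1+e^{-x}$. The following estimates are proved in Appendix A.

**Lemma 4.1.** *As $n\to\infty$, $V_n=\ln n-1+o(1)$ and $M_n-V_n\to\gamma$. For every $n\ge30$:*

1. *$e^{-V_n}+\xi_n\le1-\rho_n$;*
2. *$b(x)\le\frac12\rho_n\,e^{2x+2\Delta_n-3}$ for all $x\ge0$.*

**Theorem 4.2.** *For every $n\ge30$, the exponential distribution is a worst MHR distribution for sequential pricing:*

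$$\mathrm{APX}(n,0)=\frac{M_n}{V_n}=1+\frac{\gamma+o(1)}{\ln n}.$$

*Proof.* The exponential distribution gives the lower bound, and Lemma 4.1 gives the asymptotics.

For the upper bound, fix an MHR distribution $F$ and offer $u_F(1+V_{m-1})$ when $m$ bidders remain. This offer is accepted with probability $V_m-V_{m-1}$. Let $B=1+V_{m-1}$ if the item is sold at this offer, and $B=0$ if it is never sold. The law of $B$ does not depend on $F$, and $\mathbb E[B]=V_n$. The revenue is $\mathbb E[u_F(B);B>0]$.

By (1) and Lemma 3.2, it suffices to prove that $\Pr[B>0]\ge\rho_n$ and that

$$\mathbb E\,[\min\{B,\tau\}]\ge\rho_n\,\mathbb E\,[\min\{A,\tau\}]\qquad\text{for all }\tau\in(0,\infty].\tag{2}$$

The item is still unsold when $m$ bidders remain with probability

$$\prod_{j=m+1}^n\big(1-(V_j-V_{j-1})\big)\le e^{V_m-V_n}.\tag{3}$$

Taking $m=0$ and using Lemma 4.1(1) gives $\Pr[B>0]\ge\rho_n$. Since $B\ge1$ whenever $B>0$, this proves (2) for $\tau\le1$. For $\tau\ge1+V_n$ the left side of (2) equals $V_n=\rho_nM_n$, so (2) holds again.

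It remains to treat $\tau=1+V_n-x$ with $x\in[0,V_n]$. By Lemma 3.2 it is enough to show that

$$\mathbb E\,[(B-\tau)^+]\le\rho_n\,\mathbb E\,[(Y_{n-1:n}-\tau)^+].\tag{4}$$

Prices decrease over time. So for some $m$, the event $B\le\tau$ says that the item is unsold when $m$ bidders remain. Conditioned on this event, $B$ has mean $V_m$. By (3) and the inequality $y\le e^{y-1}$,

$$\mathbb E\,[(\tau-B)^+]\le e^{V_m-V_n}(\tau-V_m)\le e^{\tau-1-V_n}=e^{-x}.$$

Thus the left side of (4) is at most $V_n-\tau+e^{-x}=b(x)$.

For the right side, recall that $Y_{n-1:n}$ is distributed as $\sum_{j=2}^nE_j/j$ with independent $E_j\sim\mathcal E$. Put $c=H_n-1-\tau=x-1+\Delta_n$. Jensen's inequality in $E_3,\dots,E_n$ gives

$$\mathbb E\,[(Y_{n-1:n}-\tau)^+]\ge\mathbb E\Big[\Big(\frac{E_2-1}{2}+c\Big)^+\Big]=\begin{cases}\frac12e^{2c-1},&c\le\frac12,\\ c,&c\ge\frac12.\end{cases}$$

If $c\le1/2$, then (4) follows from Lemma 4.1(2).

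On the remaining interval $x\in[\frac32-\Delta_n,V_n]$ we need $b(x)\le\rho_n(x-1+\Delta_n)$. Since $b$ is convex, only the endpoints must be checked. The left endpoint is the case $c=1/2$. At the right endpoint the inequality reads $e^{-V_n}+\rho_n\xi_n\le1-\rho_n$, which follows from Lemma 4.1(1). ∎

Some restriction on $n$ is necessary. For $n=2$, the exponential distribution shifted by $1$ has ratio $1.5/(1+1/e)>1.09$, whereas $M_2/V_2<1.08$.

## 5 Bounds for λ-Regular Distributions

Fix $\lambda\in(0,1)$ and a target fraction $\rho\in(0,1)$. Write

$$a\equiv1-\lambda,\qquad s(z)\equiv1-\rho\,G(z),\qquad w(z)\equiv s(z)^{1/a}.$$

As $z$ runs from $\infty$ down to $0$, the value $w(z)$ increases from $(1-\rho)^{1/a}$ to $1$. Define a curve $L:[0,1]\to[0,1]$ by

$$L(w(z))\equiv\rho\,\Gamma(1+a,z),\qquad L(w)\equiv0\ \text{ for }w\le(1-\rho)^{1/a}.$$

It is continuous on $[0,1]$ and continuously differentiable on $[0,1)$, with

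$$L'(w(z))=a\,\big(z\,w(z)\big)^{-\lambda}.\tag{5}$$

Let $\hat L$ be the least concave majorant of $L$. The central quantity of this paper is

$$K_\lambda(\rho)\equiv a\int_0^1\big(\hat L'(w)/a\big)^{1/\lambda}\,dw.\tag{6}$$

Call $(\lambda,\rho)$ *flat* if $L(w)\le L(1)\,w$ for all $w$. The next lemma, proved in Appendix B, describes $\hat L$.

**Lemma 5.1.** *If $(\lambda,\rho)$ is flat, then $\hat L(w)=L(1)\,w$. Otherwise there are $0<z_2<z_1<\infty$ such that $\hat L$ is linear on $[0,w(z_1)]$, equal to $L$ on $[w(z_1),w(z_2)]$, and affine on $[w(z_2),1]$. They satisfy*

$$\rho\,\Gamma(1+a,z_1)=a\,z_1^{-\lambda}s(z_1),\qquad\rho\int_0^{z_2}x^ae^{-x}dx=a\,z_2^{-\lambda}s(z_2)\Big(\frac1{w(z_2)}-1\Big).\tag{7}$$

*In both cases $\hat L'$ is continuous and positive on $[0,1]$, and $\hat L$ agrees with $L$ at $0$ and $1$.*

Substituting (5) into (6) gives

$$K_\lambda(\rho)=\begin{cases}\big(\rho\,P(\lambda)\big)^{1/\lambda},&\text{if $(\lambda,\rho)$ is flat},\\[2mm] \displaystyle\frac a{z_1}+\int_{z_2}^{z_1}\frac{\rho\,e^{-z}}{1-\rho\,G(z)}\,dz+\frac a{z_2}\Big(\frac1{w(z_2)}-1\Big),&\text{otherwise.}\end{cases}\tag{8}$$

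We now extract a pricing rule and a bad instance from $\hat L$. For $s\in[0,1]$ let

$$T_0(s)\equiv\frac{d}{ds}L(s^{1/a}),\qquad T(s)\equiv\frac d{ds}\hat L(s^{1/a})=\frac{\hat L'(s^{1/a})}{a}\,s^{\lambda/a}.$$

By (5), $T_0(s(z))=z^{-\lambda}$, and $T_0=0$ on $[0,1-\rho]$. So $T_0$ is the quantile function of a variable that equals $Z^{-\lambda}$ with probability $\rho$ and $0$ otherwise.

The function $T$ is continuous, with $T(0)=0$. It is strictly increasing, because on each piece it is either a positive multiple of $s^{\lambda/a}$ or equal to $T_0>0$. Changing variables in (6) gives

$$K_\lambda(\rho)=\int_0^1T(s)^{1/\lambda}\,\frac{ds}s.\tag{9}$$

Informally, when the item has survived with probability $s$, the seller will post a price that is accepted with probability $T(s)^{-1/\lambda}/n$. Then (9) counts the bidders she uses, in units of $n$.

Finally, define $h:[0,\infty)\to[0,\infty)$ by $h(0)=0$ and

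$$h'(T(s))=\frac{T(s)^{a/\lambda}}{s}=\Big(\frac{\hat L'(s^{1/a})}{a}\Big)^{a/\lambda}\qquad(0<s\le1),\tag{10}$$

with $h'$ constant on $[T(1),\infty)$. Since $\hat L$ is concave, $h'$ is positive, continuous and nonincreasing. In particular $h\in\mathcal U$.

**Lemma 5.2.**

1. *Every $u\in\mathcal U$ satisfies $\int_0^1u(T(s))\,ds\ge\rho\,\mathbb E[u(Z^{-\lambda})]$, with equality for $u=h$.*
2. *Every measurable $t:(0,1]\to[0,\infty)$ satisfies*
$$\int_0^1h(t(s))\,ds\le\rho\,\mathbb E[h(Z^{-\lambda})]+\lambda\Big(\int_0^1t(s)^{1/\lambda}\frac{ds}s-K_\lambda(\rho)\Big).$$

*Proof.* For the first part we use the usual quantile criterion for the increasing concave order [18]. Since $\hat L\ge L$, we have $\int_0^\sigma T\ge\int_0^\sigma T_0$ for all $\sigma\in[0,1]$. Given $\tau\in(0,\infty]$, let $\sigma=\sup\{s:T(s)\le\tau\}$. Then

$$\int_0^1\min\{T,\tau\}=\int_0^\sigma T+\tau(1-\sigma)\ge\int_0^\sigma T_0+\tau(1-\sigma)\ge\int_0^1\min\{T_0,\tau\},$$

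where $\tau(1-\sigma)$ is read as $0$ if $\sigma=1$. By (1),

$$\int_0^1u(T)\ge\int_0^1u(T_0)=\rho\,\mathbb E[u(Z^{-\lambda})]+(1-\rho)\,u(0).$$

Now take $u=h$, so that $u(0)=0$. In the flat case $h$ is linear and $\int_0^1T=\int_0^1T_0$, which gives equality. Otherwise we split $[0,1]$ into three intervals.

- On $[0,s(z_1)]$, the functions $T$ and $T_0$ have the same integral. Both take values in $[0,z_1^{-\lambda}]$, where $h$ is linear.
- On $[s(z_1),s(z_2)]$ they coincide.
- On $[s(z_2),1)$ they have the same integral. Both take values in $[z_2^{-\lambda},\infty)$, where $h$ is affine.

So $\int_0^1h(T)=\int_0^1h(T_0)$, and equality holds again.

For the second part, use the concavity of $h$, then (10), then the convexity of $t\mapsto t^{1/\lambda}$:

$$h(t)\le h(T(s))+\frac{T(s)^{a/\lambda}}{s}\big(t-T(s)\big)\le h(T(s))+\frac\lambda s\big(t^{1/\lambda}-T(s)^{1/\lambda}\big).$$

Put $t=t(s)$, integrate, and apply (9) and the first part. ∎

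### 5.1 Upper Bound

**Theorem 5.3.** *Let $N=\lceil nK_\lambda(\rho)\rceil$. There are acceptance probabilities $q_N,\dots,q_1$, depending only on $n$, $\lambda$ and $\rho$, such that for every $F\in\mathcal D_\lambda$ the prices $v(q_N),\dots,v(q_1)$ earn at least*

$$(\rho-o(1))\,\mathrm{Myerson}(F,n).$$

*The $o(1)$ term does not depend on $F$.*

*Proof.* The map $k(s)=\int_0^sT(\sigma)^{1/\lambda}\,d\sigma/\sigma$ is an increasing homeomorphism from $[0,1]$ onto $[0,K_\lambda(\rho)]$. Put $\sigma_m=k^{-1}(m/n)$ for $0\le m<N$, and $\sigma_N=1$. When $m$ bidders remain, use

$$q_m=1-\sigma_{m-1}/\sigma_m.\tag{11}$$

The item is then sold at this offer with probability $\sigma_m-\sigma_{m-1}$.

For $m\ge2$,

$$\frac1n\ge k(\sigma_m)-k(\sigma_{m-1})\ge T(\sigma_{m-1})^{1/\lambda}\ln\frac{\sigma_m}{\sigma_{m-1}}\ge T(\sigma_{m-1})^{1/\lambda}\,q_m.$$

So $q_m^{-\lambda}\ge n^\lambda T(\sigma_{m-1})$. This also holds for $m=1$, because $T(0)=0$.

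Let $\delta_n=n^{-\lambda}+\max_m\big(T(\sigma_m)-T(\sigma_{m-1})\big)$. It tends to $0$, because $T\circ k^{-1}$ is uniformly continuous. For $s\in(\sigma_{m-1},\sigma_m]$ we get

$$v(q_m)=u_F(q_m^{-\lambda}-1)\ge u_F\big(n^\lambda(T(s)-\delta_n)^+\big)\ge\Big(1-\frac{\delta_n}{T(s)}\Big)^+u_F\big(n^\lambda T(s)\big).$$

The revenue is therefore at least the integral of the right side over $(0,1]$. Both factors are nondecreasing in $s$. By Chebyshev's integral inequality, the revenue is at least

$$\int_0^1\Big(1-\frac{\delta_n}{T(s)}\Big)^+ds\ \cdot\int_0^1u_F\big(n^\lambda T(s)\big)\,ds.$$

The first integral does not involve $F$ and tends to $1$. By Lemma 5.2(1), the second is at least $\rho\,\mathbb E[u_F(n^\lambda Z^{-\lambda})]$. By Lemma 3.1, this is at least $\rho\,\mathrm{Myerson}(F,n)$. ∎

### 5.2 Lower Bound

Let $F_n$ be the law of $h((nU)^{-\lambda})$, with $U$ uniform on $(0,1)$. It has a positive continuous density on $[h(n^{-\lambda}),\infty)$. It is $\lambda$-regular, because $(1-F_n(x))^{-\lambda}=n^\lambda h^{-1}(x)$ is convex.

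In the flat case, $F_n$ is the Pareto distribution up to scale. Otherwise it has a Pareto body and a shifted Pareto tail, joined by an arc on which $h'(z^{-\lambda})=1/(z^as(z))$.

**Theorem 5.4.** *For $N=\lceil nK_\lambda(\rho)\rceil$,*

$$\mathrm{Seq}(F_n,N)\le(\rho+o(1))\,\mathrm{Myerson}(F_n,n).$$

*Proof.* Take any prices $p_1,\dots,p_N$, with acceptance probabilities $q_i\in(0,1]$. Then $p_i\le h((nq_i)^{-\lambda})$. Let $\pi_i=\prod_{j\le i}(1-q_j)$ and $\pi_0=1$, so that the revenue is $\sum_i(\pi_{i-1}-\pi_i)\,p_i$.

For each $i$ with $q_i\le n^{-1/2}$, put $t(s)=(nq_i)^{-\lambda}$ on $(\pi_i,\pi_{i-1}]$. Put $t(s)=0$ elsewhere. All the other offers have price at most $h(n^{-\lambda/2})$. So the revenue is at most $h(n^{-\lambda/2})+\int_0^1h(t(s))\,ds$. Moreover,

$$\int_0^1t(s)^{1/\lambda}\frac{ds}s\le\sum_{i:\,q_i\le n^{-1/2}}\frac{-\ln(1-q_i)}{nq_i}\le\frac N{n-\sqrt n}=K_\lambda(\rho)+o(1).$$

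Lemma 5.2(2) now gives $\mathrm{Seq}(F_n,N)\le\rho\,\mathbb E[h(Z^{-\lambda})]+o(1)$.

On the other hand, the second-price auction earns $\mathbb E[h((nU_{2:n})^{-\lambda})]$, and $nU_{2:n}$ converges in distribution to $Z$. By Fatou's lemma,

$$\liminf_{n\to\infty}\mathrm{Myerson}(F_n,n)\ge\mathbb E[h(Z^{-\lambda})]>0.\qquad∎$$

### 5.3 Asymptotic Analysis

Define

$$K_1(\rho)\equiv\int_0^\infty\frac{\rho\,e^{-z}}{1-\rho\,G(z)}\,dz=\int_0^1\frac{dy}{y(1-\ln y)+1/\rho-1}.$$

The equation $K_1(\rho)=1$ is that of Hill and Kertz [12, 16], and its solution has $1/\rho\approx1.34$. Formula (8) truncates this integral and adds two boundary terms. The next two lemmas are proved in Appendix B.

**Lemma 5.5.**

1. *$K_\lambda(\rho)$ is jointly continuous on $(0,1)^2$ and strictly increasing in $\rho$. It tends to $0$ as $\rho\to0$.*
2. *For fixed $\lambda$, $K_\lambda(1-\varepsilon)=\ln\ln(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.*
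3. *For fixed $\rho$, $K_\lambda(\rho)\to K_1(\rho)$ as $\lambda\to1$.*

**Lemma 5.6.** *We have $P(\lambda)>1$ on $(0,1)$. There is $\lambda^\circ\in[1/2,1)$ such that $(\lambda,1/P(\lambda))$ is flat if and only if $\lambda\le\lambda^\circ$.*

By Lemma 5.5, $K_\lambda$ is a bijection from $(0,1)$ onto $(0,\infty)$. We can now state the main result.

**Theorem 5.7.** *For every $\lambda\in(0,1)$ and $\kappa>0$,*

$$\lim_{n\to\infty}\ \inf_{F\in\mathcal D_\lambda}\frac{\mathrm{Seq}(F,\lceil\kappa n\rceil)}{\mathrm{Myerson}(F,n)}=K_\lambda^{-1}(\kappa).$$

*In particular,*

$$\lim_{n\to\infty}\mathrm{APX}(n,\lambda)=\frac1{K_\lambda^{-1}(1)}\quad\begin{cases}=P(\lambda),&0<\lambda\le\lambda^\circ,\\ >P(\lambda),&\lambda^\circ<\lambda<1.\end{cases}$$

*This ratio is continuous and nondecreasing in $\lambda$. It tends to $1$ as $\lambda\to0$ and to the Hill–Kertz constant as $\lambda\to1$.*

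*Proof.* The first claim follows from Theorems 5.3 and 5.4 with $\rho=K_\lambda^{-1}(\kappa)$.

Jensen's inequality in (6) gives $K_\lambda(\rho)\ge(\rho P(\lambda))^{1/\lambda}$. Equality holds exactly when $\hat L'$ is constant, that is, in the flat case. So $K_\lambda(1/P(\lambda))\ge1$, and by Lemma 5.6 equality holds exactly for $\lambda\le\lambda^\circ$. Since $K_\lambda$ is strictly increasing, this proves the second claim.

The ratio is monotone because the classes $\mathcal D_\lambda$ are nested. Continuity and the limit at $1$ follow from Lemma 5.5(1) and (3). The limit at $0$ follows from $P(\lambda)\to1$. ∎

For example, the asymptotic ratio for $\frac12$-regular distributions is exactly $\sqrt{\pi/2}$. The theorem also gives a prophet inequality that holds uniformly over $\mathcal D_\lambda$, with no extreme-value assumption.

**Corollary 5.8.** *Let $\lambda\in(0,1)$. For i.i.d. rewards $X_1,\dots,X_n$ from any $F\in\mathcal D_\lambda$, some stopping rule has expected reward at least $(K_\lambda^{-1}(1)-o(1))\,\mathbb E[X_{n:n}]$, uniformly in $F$. For $\lambda\le\lambda^\circ$ this constant, which is then $1/P(\lambda)$, is best possible.*

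*Proof.* We use the correspondence between rewards and virtual valuations, as in [9]. Let $\tilde F$ have price function $\tilde v(q)=\int_0^1v(qx)\,dx$, which is finite because $\lambda<1$. As an average of concave functions of $q^{-\lambda}$, it is concave in $q^{-\lambda}$. So $\tilde F\in\mathcal D_\lambda$.

The virtual valuation of $\tilde F$ at quantile $q$ is $(q\tilde v(q))'=v(q)\ge0$. Hence $\mathrm{Myerson}(\tilde F,n)=\mathbb E[X_{n:n}]$. Prices $\tilde v(q_i)$ earn under $\tilde F$ exactly the expected reward of the thresholds $v(q_i)$ under $F$. Theorem 5.7 gives the bound.

Optimal stopping rules are threshold rules. If $F$ is Pareto, then so is $\tilde F$, up to scale. For $\lambda\le\lambda^\circ$ this is the instance of Theorem 5.4, which proves tightness. ∎

### 5.4 Explicit Prices and Limited Knowledge

Let $\lambda\le\lambda^\circ$ and $\rho=1/P(\lambda)$. Then $k(s)=s^{1/a}$ in the proof of Theorem 5.3, and (11) becomes

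$$q_m=1-(1-1/m)^{1-\lambda}.$$

This rule attains the optimal asymptotic guarantee and does not depend on $n$. It does require the quantiles of $F$. The following schedule needs only one statistic of $F$, the one used in [11].

**Theorem 5.9.** *Let $F\in\mathcal D_\lambda$ with $\lambda\in(0,1)$. Put $\nu=\mathbb E[X_{n-1:n}]$ and $z_0=\Gamma(2-\lambda)^{-1/\lambda}$. When $m$ of the $n$ bidders remain, offer the price $c_m\nu$, where*

$$c_m=\min\Big\{1,\Big(\frac{z_0\,m}{(1-\lambda)\,n}\Big)^{\lambda}\Big\}.$$

*The revenue is at least $\big(1-\lambda e^{1-\lambda-z_0}-o(1)\big)\,\mathrm{Myerson}(F,n)$, uniformly in $F$.*

*Proof.* The tail bound of [11, Section 3.3] states that for $c\in[0,1]$,

$$1-F(c\nu)\ge\big(1+c(\beta_n-1)\big)^{-1/\lambda},\qquad\beta_n=\frac{n!\,\Gamma(2-\lambda)}{\Gamma(n+1-\lambda)}\sim\Gamma(2-\lambda)\,n^\lambda.$$

Fix $c\in(0,1)$. The offers above $c\nu$ come first, and they are those with $m/n>x_c\equiv(a/z_0)c^{1/\lambda}$. By the tail bound, each is accepted with probability at least $(1-o(1))\max\{z_0,an/m\}/n$, uniformly in such $m$.

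Note that $a/z_0<1$, since $z_0\ge1$. The payment is therefore at most $c\nu$ with probability at most

$$\exp\Big(-\int_{x_c}^1\max\{z_0,a/x\}\,dx\Big)+o(1)=e^{a-z_0}c^{a/\lambda}+o(1).$$

Integrating over $c$, by bounded convergence, shows that the revenue is at least $(1-\lambda e^{a-z_0}-o(1))\,\nu$. Finally, the Bulow–Klemperer theorem [6] implies $\nu\ge(1-1/n)\,\mathrm{Myerson}(F,n)$. ∎

## 6 Conclusion and Future Directions

We determined the asymptotic approximation ratio of sequential pricing for every $\lambda\in(0,1)$, together with prices and distributions that attain it. The resulting curve follows the Kennedy–Kertz constants up to $\lambda^\circ$ and then leaves them to reach the Hill–Kertz constant. For MHR distributions we found the exact ratio for all $n\ge30$.

Three questions remain open. The first is the value of $\mathrm{APX}(n,\lambda)$ for finite $n$ and $\lambda\in(0,1)$, and for $n<30$ when $\lambda=0$. The second is the best prophet constant for $\lambda$-regular rewards when $\lambda>\lambda^\circ$, where Corollary 5.8 need not be tight. The third is whether a seller who knows only the expected second-highest valuation can match Theorem 5.7 for small $\lambda$.

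## Appendix A: Technical Lemmas

*Proof of Lemma 4.1.* The numbers $y_m=e^{1+V_m}$ satisfy $y_0=e$ and $y_{m+1}=y_me^{1/y_m}\ge y_m+1$. So $y_m\ge m+e$ and $y_{m+1}-y_m\to1$. This gives $V_n=\ln n-1+o(1)$, and hence $M_n-V_n\to\gamma$.

Since $\theta^{-n}\ge e^{n/e}\ge1+n/e$, we have

$$V_{n+1}-V_n\le\frac1{n+e}\le\frac{1-\theta^{n+1}}{n+1}=M_{n+1}-M_n\le\frac1{n+1}.$$

Thus $\Delta_n$ and $M_n-V_n$ are nondecreasing, and $M_n\le V_n+\gamma$.

Iterating the recurrence gives $2.52<V_{30}<2.53$, and $H_{30}>3.994$. Therefore, for $n\ge30$,

$$V_n>2.52,\qquad\Delta_n>0.464,\qquad\rho_n\ge\frac{V_n}{V_n+\gamma}>0.813.$$

The first property now follows from

$$M_n(e^{-V_n}+\xi_n)\le(V_n+\gamma)e^{-V_n}+e\,\theta^{n+1}<0.26<\Delta_n\le M_n(1-\rho_n).$$

For the second, the derivative of $b(x)e^{-2x}$ has the sign of $3(1-e^{-x})-2x$. This concave function vanishes at $0$ and has one positive root $x^*$, with $x^*>0.87$. At that root $b(x^*)=x^*/3$. Since $xe^{-2x}$ decreases for $x\ge1/2$,

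$$b(x)e^{-2x}\le0.29\,e^{-1.74}<0.051<\tfrac12\cdot0.813\,e^{-2.072}<\tfrac12\rho_ne^{2\Delta_n-3}.\qquad∎$$

## Appendix B: Analytic Properties of the Auxiliary Curve

*Proof of Lemma 5.1.* By (5), $L''(w(z))\le0$ if and only if $z^as(z)$ has nonpositive derivative at $z$. This is equivalent to

$$e^{-z}\big(z^2-a(1+z)\big)\ge a\,(1/\rho-1).\tag{12}$$

The left side has derivative $ze^{-z}(2+a-z)$, so it first increases and then decreases. It is negative at $0$ and tends to $0$ at infinity. Thus (12) holds on a compact interval $I\subset(0,\infty)$, possibly empty, and $L$ is strictly concave on $w(I)$.

The flat case is immediate, so suppose that $L(w)>L(1)\,w$ for some $w$. Define

$$m_1=\max_{0<w\le1}\frac{L(w)}w,\qquad m_2=\min_{0\le w<1}\frac{L(1)-L(w)}{1-w}.$$

These extrema exist, because $L$ vanishes near $0$ and $L'(w)\to\infty$ as $w\to1$. They satisfy $m_1>L(1)>m_2>0$, so they are attained at interior points $w_1$ and $w_2$.

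At $w_i$ we have $L'(w_i)=m_i>0$, and the tangent line lies above $L$ on all of $[0,1]$. Hence $w_i=w(z_i)$ for some $z_i\in I$. Since $m_1>m_2$ and $L$ is concave on $w(I)$, we get $w_1<w_2$.

Consider the function that follows the first tangent up to $w_1$, then $L$ up to $w_2$, and then the second tangent. It is continuously differentiable, concave, and at least $L$. Its two straight pieces are chords of $L$, so it is the least concave majorant. By (5), the two tangency conditions are (7). ∎

We record three consequences for the non-flat case:

$$z_1>z_2\ge\sqrt a,\qquad z_2\,w(z_2)\ge a^{1/\lambda},\qquad\frac a{z_2}\Big(\frac1{w(z_2)}-1\Big)\le\frac{z_2}{s(z_2)}.\tag{13}$$

The first follows from (12). The second follows from (5) and $m_2<L(1)\le1$. The third follows from (7) and $\int_0^zx^ae^{-x}dx\le z^{1+a}$.

*Proof of Lemma 5.5.* (1) The function $L$ is continuous in $(\lambda,\rho)$ in the uniform norm, and therefore so is $\hat L$. Derivatives of convergent differentiable concave functions converge at interior points. Also $0\le\hat L'\le(1-\rho)^{-1/a}$. Dominated convergence in (6) gives joint continuity.

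Let $\tilde\rho=c\rho$ with $c\in(0,1)$. Let $\tilde h$ be the function (10) for $\tilde\rho$, and let $T$ belong to $\rho$. By Lemma 5.2(1),

$$\int_0^1\tilde h(cT)\ge c\int_0^1\tilde h(T)\ge\tilde\rho\,\mathbb E[\tilde h(Z^{-\lambda})].$$

Lemma 5.2(2), applied for $\tilde\rho$ with $t=cT$, now gives $K_\lambda(c\rho)\le c^{1/\lambda}K_\lambda(\rho)$. This proves strict monotonicity and the limit at $0$.

(2) Let $\rho=1-\varepsilon$ with $\varepsilon\to0$. For fixed $z$,

$$\frac{L(w(z))}{w(z)}\to\frac{\Gamma(1+a,z)}{((1+z)e^{-z})^{1/a}},$$

and this limit is unbounded in $z$. So the pair is eventually not flat, and $m_1\to\infty$. Hence $w(z_1)\to0$ and $z_1\to\infty$.

We have $s(z)=\varepsilon+\rho(1+z)e^{-z}$ and $\Gamma(1+a,z)\sim z^ae^{-z}$. The first equation in (7) thus gives $a\varepsilon\sim\lambda z_1e^{-z_1}$, and so $z_1\sim\ln(1/\varepsilon)$. By (13),

$$a^{1/\lambda}\le z_2\,s(z_2)\le\varepsilon z_1+z_2(1+z_2)e^{-z_2}.$$

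So $z_2$ stays bounded, and by (13) both boundary terms in (8) are $O(1)$.

The integral in (8) equals $\int_{z_2}^{z_1}dz/(1+z+\varepsilon e^z/\rho)$. It differs from $\int_{z_2}^{z_1}dz/(1+z)$ by $O(\varepsilon e^{z_1}/z_1^2)=o(1)$. Therefore $K_\lambda(1-\varepsilon)=\ln z_1+O(1)=\ln\ln(1/\varepsilon)+O(1)$.

(3) Fix $\rho$ and let $a\to0$. For fixed $z>0$ we have $L(w(z))/w(z)\to\infty$, so the pair is eventually not flat. By (7) and (13), $\rho\,\Gamma(1+a,z_1)\le a^{1-\lambda/2}\le\sqrt a$. Hence $z_1\to\infty$.

By (12), $z_2=O(\ln(1/a))$. Then (13) gives $s(z_2)=w(z_2)^a\ge(a^{1/\lambda}/z_2)^a\to1$, so $z_2\to0$. By (13) again, both boundary terms in (8) vanish. The integral tends to $K_1(\rho)$. ∎

*Proof of Lemma 5.6.* Write $\psi'$ for the trigamma function. It satisfies $\psi'(1+a)=\sum_{k\ge1}(a+k)^{-2}<1/a$. So $\ln P=\ln\Gamma(1+a)-a\ln a$ is strictly concave in $a$. It vanishes at $a=0$ and $a=1$, which shows that $P>1$.

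For $z>0$ and $a\in(0,1]$ put

$$\eta_z(a)=-\ln\frac{\Gamma(1+a,z)}{\Gamma(1+a)},\qquad\Phi_z(a)=\ln\big(1-e^{-a\eta_z(a)}\big)-\ln G(z)+\ln\Gamma(1+a)-a\ln a.$$

Rearranging the definition shows that $(\lambda,1/P(\lambda))$ is flat if and only if $\Phi_z(a)\ge0$ for all $z>0$. We have $\Phi_z(1)=0$, and $\Phi_z(a)\to-\infty$ as $a\to0$. It therefore suffices to show that each $\Phi_z$ is concave and that flatness holds at $a=1/2$.

*Concavity.* The map $x\mapsto\ln(1-\exp(-e^x))$ is increasing and concave. So it is enough to show that $\ln a+\ln\eta_z(a)$ is concave, that is, $(\ln\eta_z)''\le1/a^2$.

Let $W$ be the logarithm of a Gamma variable of shape $1+a$, and let $p=\Pr[W\le\ln z]$. Let $v_-$ and $v_+$ be the variances of $W$ conditioned on $W\le\ln z$ and on $W>\ln z$. Let $d>0$ be the difference of the two conditional means. Differentiating under the integral sign and using the law of total variance,

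$$\eta_z=-\ln(1-p),\qquad\eta_z'=-pd,\qquad\eta_z''=\operatorname{Var}W-v_+=p(v_--v_+)+p(1-p)d^2.$$

Since $p\le\eta_z\le p/(1-p)$,

$$(\ln\eta_z)''\le\frac{p\,v_-}{\eta_z}+\frac{p\,d^2\big((1-p)\eta_z-p\big)}{\eta_z^2}\le v_-.$$

The density of $W$ is log-concave, and hence so is its cdf. Its quantile function $Q$ therefore has $xQ'(x)$ nondecreasing, which gives $pQ'(px)\le Q'(x)$. The conditional quantile function $x\mapsto Q(px)$ thus has smaller increments than $Q$. A variance is half the mean squared difference of two independent copies, so

$$v_-\le\operatorname{Var}W=\psi'(1+a)<1/a\le1/a^2.$$

*Flatness at $a=1/2$.* Here $\rho=\sqrt{2/\pi}$. Let $f(w)=L(w)/L(1)-w$, which vanishes at $0$ and $1$. A positive maximum of $f$ would have $L'>0$ and $L''\le0$, so it would lie in $w(I)$. On that interval $f$ is concave.

The point $z=2.3$ satisfies (12), and $0.2172<w(z)<0.2173$. At this point,

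$$\frac{L(w(z))}{L(1)}\le\frac{2e^{-z}}{\sqrt\pi}\Big(\sqrt z+\frac1{2\sqrt z}\Big)<0.209,\qquad\frac{L'(w(z))}{L(1)}=\big(2z\,w(z)\big)^{-1/2}\in(1,\,1.001).$$

So $f(w(z))<-0.008$ and $|f'(w(z))|<0.001$. By concavity, $f<0$ on all of $w(I)$. Hence $f$ has no positive maximum, and the pair is flat. ∎
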